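# Prescribing the inner iteration counts for which truncated Gauss-Newton methods converge

Claude

*Autonomous unpublished manuscript*

**Abstract**

In large least squares problems, each Gauss-Newton step is often computed by a fixed number $j$ of conjugate gradient iterations, sometimes with an approximate Jacobian. Existing theory guarantees local convergence when the untruncated method is contractive and the inner problem is solved accurately enough. Here we show that there need be no threshold in $j$ separating convergence from failure. For conjugate gradients started from zero in exact arithmetic, we determine all the sets of values of $j$ for which local linear convergence can hold. With the exact Jacobian, these are the set of all positive integers and the finite sets. With a perturbed Jacobian satisfying the norm condition of Gratton, Lawless and Nichols, they are the cofinite sets containing 1. The examples for these two results have convergence factors close to one. Without the norm condition, any eventually constant sequence of convergence factors can be prescribed for the perturbed method, to any accuracy. In all three cases the inner problem may have condition number arbitrarily close to one.

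**Keywords** Nonlinear least squares problems; truncated and perturbed Gauss-Newton methods; conjugate gradients; inner-outer iterations

## 1 Introduction

The Gauss-Newton method treats the nonlinear least squares problem

$$\min_x \phi(x)=\tfrac12\|f(x)\|^2,\qquad f:\mathbb R^n\to\mathbb R^m, \tag{1}$$

by repeated linearization. In variational data assimilation [2], the linear problems are too large to solve exactly. An inner iteration is stopped early, and the Jacobian may also be replaced by a cheaper approximation.

Gratton, Lawless and Nichols [6] analyse both approximations by means of inexact Newton theory [3]. They prove local convergence when the relative inner residual lies below an explicit bound, and observe in a scalar example that convergence is lost near that bound. Further sufficient conditions on the residual are given in [5]. Sufficient numbers of conjugate gradient (CG) steps for a related Newton method are studied in [1]. For linear two-stage methods, convergence with sufficiently many inner steps goes back to Nichols [10]. Lanzkron, Rose and Szyld [8] show, under nonnegativity assumptions on the splittings, that additional inner steps improve the outer rate.

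These results suggest that each problem has a critical inner accuracy, which a sharper analysis might locate. We show that this is false for the CG inner iteration. Let $\mathcal C$ be the set of integers $j\ge1$ for which the method with $j$ inner steps is locally linearly convergent. We obtain the following classification.

| Jacobian | Sets $\mathcal C$ that occur |
|---|---|
| Exact | The set of all positive integers, and every finite set |
| Perturbed, satisfying the norm condition of [6] | Every cofinite set containing 1 |
| Perturbed, unrestricted | Every finite or cofinite set |

For example, there is a polynomial problem on which the method with the exact Jacobian converges locally if and only if $j$ is a prime less than 100. We also show that the tolerance in [6, Theorem 8] has the best possible order, even when the residuals are produced by CG.

The closest precedents we know concern GMRES. Greenbaum, Pták and Strakoš [7] prescribe its residual curve, and Vecharynski and Langou [12] prescribe the initial cycles of its restarted form. Embree [4] gives examples in which a longer restart turns convergence into stagnation. These constructions use nonsymmetric matrices and selected starting vectors. Here the inner matrix is symmetric positive definite and almost the identity. Moreover, for $j\in\mathcal C$ convergence holds from every nearby starting point.

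In the next section we define the algorithms and derive the elementary restrictions on $\mathcal C$. Section 3 treats the exact Jacobian, and Sections 4 and 5 treat perturbed Jacobians. The final section summarizes the results and their limitations.

## 2 Truncated Gauss-Newton Methods

### 2.1 Statement of the algorithm

Norms are Euclidean unless otherwise stated. Let $f$ be twice continuously differentiable with Jacobian $J$, and let $\tilde J$ be a continuously differentiable approximation to $J$. We write

$$g(x)=\tilde J(x)^Tf(x),\qquad A(x)=\tilde J(x)^T\tilde J(x),$$

and make the following assumptions:

**A1.** there is a point $x^*$ with $g(x^*)=0$;

**A2.** the matrices $A=A(x^*)$ and $H=g'(x^*)$ are nonsingular.

Let $s_j(A,g)$ be the $j$-th CG iterate for $As=-g$, started from zero. If CG terminates sooner, $s_j$ is the exact solution.

**Algorithm with $j$ inner steps**

Step 0 : Select $x_0\in\mathbb R^n$.

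Step 1 : For $k=0,1,\dots$, set $x_{k+1}=x_k+s_j(A(x_k),g(x_k))$.

Following [6], we call this the truncated Gauss-Newton (TGN) method when $\tilde J=J$, and the truncated perturbed (TPGN) method in general. The *convergence set* $\mathcal C$ consists of those $j$ for which there are $C$ and $\theta<1$ such that

$$\|x_k-x^*\|\le C\theta^k\|x_0-x^*\|,\qquad k\ge0, \tag{2}$$

for all $x_0$ near $x^*$.

We put $F=I-HA^{-1}$. Evaluated at $x^*$, the conditions of [6, Theorems 6 and 8] take the form

$$\|F\|<1,\qquad \beta<\frac{1-\|F\|}{\|I-F\|}, \tag{3}$$

where $\beta$ bounds the relative inner residual $\|As+g\|/\|g\|$. We call the first inequality the *norm condition*. When $\tilde J=J$, the matrix $H$ is the Hessian of $\phi$, and the spectral radius $\varrho$ of $F$ is the usual Gauss-Newton convergence factor.

### 2.2 Properties of the inner iteration

We use the following standard facts [9]. The iterate $s_j$ minimizes the $A$-norm of the error over the span of $g,Ag,\dots,A^{j-1}g$. Its residual is orthogonal to that span and has the form

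$$As_j+g=\pi(A)g,\qquad \pi(\lambda)=\prod_{l=1}^j(1-\lambda/\theta_l),\qquad \theta_l\in[\lambda_{\min}(A),\lambda_{\max}(A)]. \tag{4}$$

After early termination, the extra factors may be chosen arbitrarily in this form. In particular, the relative residual is at most $(\operatorname{cond}A-1)^j$.

The map $s_j$ is odd and homogeneous of degree one in $g$. It is also continuous in $(A,g)$. This is clear where the Krylov space has dimension $j$. Where its dimension is $l<j$, the iterate $s_l$ is continuous and exact, and at nearby data the $A$-norm error of $s_j$ is at most that of $s_l$.

An outer step therefore maps the error $e$ to $\Phi_j(e)+o(\|e\|)$, where $\Phi_j(e)=e+s_j(A,He)$. Likewise, $K$ steps map it to $\Phi_j^K(e)+o(\|e\|)$. Compactness of the unit sphere gives the following criterion:

**(L)** If, for some $K$ and some norm, $\Phi_j^K$ strictly reduces the norm of every nonzero vector, then $j\in\mathcal C$.

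It is convenient to use $w=A^{-1/2}He$ and $M=A^{-1/2}HA^{-1/2}$. In these variables $\Phi_j$ becomes

$$T_j(w)=w-Mp,\qquad p=w-r,\qquad r=\pi(A)w, \tag{5}$$

and CG orthogonality gives $r^Tp=0$. If $H$ is symmetric positive definite, the energy $E(w)=w^TM^{-1}w=e^THe$ therefore satisfies

$$E(T_j(w))-E(w)=-p^T(2I-M)p. \tag{6}$$

### 2.3 Restrictions on the convergence set

All counts $j\ge n$ give the same method, so $\mathcal C$ is finite or cofinite. Two further restrictions follow from familiar arguments. The one in part (b) is the error monotonicity argument for steepest descent (compare [11]).

**Theorem 1** *Let A1 and A2 hold.*

*(a) Let $\tilde J=J$. If $\varrho<1$, then $\mathcal C$ contains every $j\ge1$. If $\varrho\ge1$, then $\mathcal C$ is finite.*

*(b) If $\|F\|<1$, then $\mathcal C$ contains $1$ and every $j\ge n$.*

**Proof of Theorem 1 :** (a) If $\varrho<1$, the eigenvalues of $M$ lie in $(0,2)$. Since $p\ne0$ for $w\ne0$, convergence follows from (6) and (L). For $j\ge n$ the outer map has derivative $A^{-1}FA$ at $x^*$, so (2) forces $\varrho<1$.

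(b) For $j\ge n$ the norm $\|He\|$ is reduced by $\Phi_j$. For $j=1$, put $g=He$, so that $s=-\alpha g$ with $\alpha=\|g\|^2/g^TAg$. Then

$$(e+s)^TA(e+s)-e^TAe=-\alpha\left(\|Ae\|^2-\|FAe\|^2\right)<0 .$$

In both cases (L) applies. □

The rest of the paper shows that there are no other restrictions.

## 3 Convergence Sets of the Truncated Gauss-Newton Method

**Theorem 2** *Let $S$ be a finite set of positive integers and let $0<\eta<1$. There is a polynomial map $f$, for which $x^*=0$ is a nondegenerate local minimizer of $\phi$ with $\operatorname{cond}A\le1+\eta$ and $\varrho\le1+\eta$, such that the TGN method has $\mathcal C=S$.*

*For each $j\notin S$, the iterates fail to converge to $x^*$ from a proportion at least $1-\eta$ of every sufficiently small ball centred at $x^*$.*

The example has one direction in which the outer step slightly overshoots. For $j\notin S$, the inner residuals steer the iterates towards this direction. For $j\in S$, they cancel the damping of one auxiliary direction, and the resulting resonance prevents any orbit from staying close to the overshooting direction.

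### 3.1 The inner problem

Choose $N\ge2$ with $S\subset\{1,\dots,N\}$. Let $u\in\mathbb R^N$ have $j$-th entry $-N^{-1/2}$ for $j\in S$ and $N^{-1/2}$ otherwise. Let $D_0$ be symmetric tridiagonal with off-diagonal entries $1$, and choose its diagonal so that

$$D_0u=N^{-1/2}e_1 .$$

This is possible because $u$ has no zero entry. For $j\le N$, the vectors $D_0u,\dots,D_0^ju$ span the same space as $e_1,\dots,e_j$.

In dimension $n=1+N^2$ we set

$$D=0\oplus D_0\oplus\dots\oplus D_0,\qquad A=I-\varepsilon D .$$

Since $A$ has at most $N+1$ distinct eigenvalues, CG is exact for $j>N$.

Let $v$ be the first coordinate vector, and let $u_i$ be the copy of $u$ in the $i$-th block $D_0$. Put $U=\operatorname{span}(u_1,\dots,u_N)$, and let $W$ be the orthogonal complement of $v$ and $U$. For any vector $y$, we denote its projections on $U$ and $W$ by $y'$ and $y''$. Every unit vector in $U$ has the same moments $u^TD_0^lu$ with respect to $D$. This makes CG nearly linear on the vectors that matter.

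We fix a large number $h_0$, to be specified in terms of $N$ and $\eta$, and put $L=(\sqrt N+1)h_0$. The constants $c,C>0$ and those in $O(\cdot)$ may depend on $S$, $N$ and $h_0$, but not on the small parameters.

**Lemma 1** *Let $j\le N$ and let $\varepsilon$ be small. There are polynomials $P_{j,\varepsilon,\xi}$, with coefficients Lipschitz in $\varepsilon$ and $\xi\in[0,L^2]$, having the following property. If $w=v+y$ with $y\perp v$ and $\xi=\|y\|^2\le L^2$, then the vector $r$ in (5) satisfies*

$$r-(v^Tr)v=\varepsilon^jP_{j,\varepsilon,\xi}(D)y'+O(\varepsilon^j\|y''\|), \tag{7}$$

$$v^Tr=-\varepsilon^j\xi\,(\chi_j(\xi)+O(\varepsilon))+O(\varepsilon^j\|y\|\|y''\|). \tag{8}$$

*Here $\chi_j(\xi)=u^TP_{j,0,\xi}(D_0)u$ is negative for $j\in S$ and positive for $j\notin S$. Also $P_{j,0,0}(D_0)u=N^{-1/2}e_j$.*

**Proof of Lemma 1 :** We may assume $y\ne0$, and put $\hat y=y/\|y\|$. Write $\pi(1-\varepsilon d)=\varepsilon^jP(d)$, so that $r=\varepsilon^j(P(0)v+P(D)y)$. By (4), the coefficients of $P$ are uniformly bounded. They satisfy

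$$
\begin{aligned}
\varepsilon^jP(1/\varepsilon)&=1,\\
P(0)+\xi\,\hat y^T(I-\varepsilon D)P(D)\hat y&=0,\\
\hat y^T(I-\varepsilon D)D^lP(D)\hat y&=0,\qquad 1\le l<j .
\end{aligned}\tag{9}
$$

This is a square linear system whose entries are polynomials in $\varepsilon$, $\xi$ and the moments of $\hat y$. At $\varepsilon=0$, its first equation says that $P$ is monic of degree $j$.

The system is nonsingular when $\varepsilon=0$, $\hat y\in U$ and $\xi\ge0$. Indeed, a solution of the homogeneous system has degree less than $j$. If $\xi>0$, it satisfies $P(0)^2+\xi\|P(D_0)u\|^2=0$. If $\xi=0$, it satisfies $P(0)=0$ and then $\|P(D_0)u\|^2=0$. In either case $P=0$, since $u$ is cyclic for $D_0$.

Let $P_{j,\varepsilon,\xi}$ be the solution for $\hat y\in U$. By compactness, the solution of (9) is Lipschitz in its data near these values. Hence

$$P=P_{j,\varepsilon,\xi}+O(\|y''\|/\|y\|)$$

when this ratio is small. Otherwise the same estimate follows from the boundedness of $P$. This proves (7), and the second equation of (9) gives (8).

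For $\varepsilon=\xi=0$, the vector $P(D_0)u$ is the component of $D_0^ju$ orthogonal to $D_0u,\dots,D_0^{j-1}u$, which is $N^{-1/2}e_j$. Thus $\chi_j(0)$ has the stated sign. If $\chi_j(\xi)=0$ for some $\xi$, then $P_{j,0,\xi}(0)=0$. This polynomial would then also solve the system with $\xi=0$, giving $\chi_j(0)=0$. The sign is therefore constant. □

### 3.2 The outer problem

We define

$$a_j(\xi)=\varepsilon^ju^TP_{j,\varepsilon,\xi}(D_0)u,\qquad b_i=2|a_i(0)|,$$

so that $c\varepsilon^i\le b_i\le C\varepsilon^i$. We take $\delta>0$ small in terms of $\varepsilon$ and put $\mu=\varepsilon^{1/2}\delta^2$. With $\Pi_W$ the orthogonal projector on $W$, we set

$$B=\Pi_W+\sum_{i=1}^Nb_i(u_i-\delta v)(u_i-\delta v)^T-\mu vv^T,$$

$$M=2I-B,\qquad H=A^{1/2}MA^{1/2}.$$

The eigenvalues of $M$ lie in $[1,2+\mu]$, so $E(w)\le\|w\|^2\le3E(w)$. Equation (6) reads

$$E(T_j(w))-E(w)=\mu(v^Tp)^2-\|p''\|^2-\sum_ib_i(u_i^Tp-\delta v^Tp)^2. \tag{10}$$

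Since $T_j$ is odd, we may iterate $\hat T=-T_j$ in its place. We have $\hat T(w)=w-2r-Bp$. For $y\perp v$ with $\|y\|\le L$, write $\hat T(v+y)=\alpha v+\tilde y$ with $\tilde y\perp v$. Taking components gives

$$
\begin{aligned}
\alpha&=1-2v^Tr+O(\delta\|y\|+\delta^2),\\
u_i^T\tilde y&=(1-b_i)u_i^Ty+b_i\delta(1-v^Tr)-(2-b_i)u_i^Tr,\\
\tilde y''&=-r''.
\end{aligned}\tag{11}
$$

### 3.3 Counts that belong to $S$

**Lemma 2** *Let $j\in S$ and let $\varepsilon$ be sufficiently small. There is an integer $K$ such that, for all sufficiently small $\delta$, we have $E(\hat T^K(w))<E(w)$ for every $w\neq0$.*

**Proof of Lemma 2 :** Suppose not. Then for each $K$ there are values $\delta\to0$ and orbits $w_0,\dots,w_K$ with $E(w_K)\ge E(w_0)=1$.

We first fix $K$ and let $\delta\to0$. By (10), the energy grows by at most a factor $1+3\mu$ per step, so $E(w_k)\to1$ for each $k$. Summing (10) gives

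$$\sum_{k<K}\Big(\|p_k''\|^2+\sum_ib_i(u_i^Tp_k-\delta v^Tp_k)^2\Big)\le\mu\sum_{k<K}(v^Tp_k)^2 .$$

For $k<K$, the component of $p_k$ orthogonal to $v$ is therefore at most a multiple of $\delta$, the multiple depending on $K$ and $\varepsilon$. The same holds for $w_k$, because $v$ is an eigenvector of $A$ and $\|\pi(A)\|\le\frac12$.

Thus $w_k=\alpha_k(v+\delta z_k)$ with $z_k\perp v$ bounded, and $\alpha_k/\alpha_0\to1$ by (11). Along a subsequence, $z_k$ and $q_k=r_k/(\alpha_k\delta)$ converge. Put $G=\varepsilon^jP_{j,\varepsilon,0}(D)$. By (7), (8) and (11), the limits satisfy

$$\|q_k-Gz_k'\|\le C\varepsilon^j\|z_k''\|,\qquad z_{k+1}''=-q_k'', \tag{12}$$

$$u_i^Tz_{k+1}=(1-b_i)u_i^Tz_k+b_i-(2-b_i)u_i^Tq_k, \tag{13}$$

whenever the time indices are less than $K$, and

$$\frac1K\sum_{k<K}\Big(\|z_k''-q_k''\|^2+\sum_ib_i\big(u_i^T(z_k-q_k)-1\big)^2\Big)\le\varepsilon^{1/2}. \tag{14}$$

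We next let $K\to\infty$. Since $\|q_k\|\le C\varepsilon^j\|z_k\|$, inequality (14) bounds the average of $\|z_k\|^2$ independently of $K$. Move the time origin to a uniformly distributed index. The resulting laws are tight, and a limit is a stationary process $(z_k,q_k)_{k\in\mathbb Z}$ with finite second moments. The closed relations (12) and (13) hold almost surely. If $[\,\cdot\,]$ denotes the root mean square norm, Fatou's lemma gives

$$[z_0''-q_0'']\le\varepsilon^{1/4}. \tag{15}$$

Put $Y=[z_0]$. From (12) and stationarity we obtain, in turn,

$$[q_0]=O(\varepsilon^jY),\qquad [z_0'']=O(\varepsilon^jY),\qquad [q_0-Gz_0']=O(\varepsilon^{2j}Y).$$

Because $j\in S$, we have $u_j^TGz_0'=-\frac12b_j\,u_j^Tz_0$. When we take expectations in (13) with $i=j$, the terms in $b_j\,u_j^Tz_0$ cancel, and we are left with $0=b_j+O(\varepsilon^{2j}Y)$. Consequently

$$Y\ge c\,\varepsilon^{-j}. \tag{16}$$

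Equation (13) now gives $[z_0'-z_{-1}']=O(\varepsilon Y)$. Hence, in root mean square,

$$z_0''-q_0''=-q_{-1}''-q_0''=-2(Gz_0')''+O(\varepsilon^{j+1}Y).$$

The matrix $G$ acts separately on each block, and $e_j$ is not parallel to $u$. Lemma 1 therefore gives $\|(Gz_0')''\|\ge c\varepsilon^j\|z_0'\|$. Since $[z_0']\ge Y/2$, it follows that $[z_0''-q_0'']\ge c\varepsilon^jY$. By (16), this is bounded below by a positive constant independent of $\varepsilon$, which contradicts (15). □

### 3.4 Counts that do not belong to $S$

We introduce the cones

$$\mathcal K_h=\{\alpha(v+y):\ \alpha\ne0,\ y\perp v,\ \max_i|u_i^Ty|\le h,\ \|y''\|\le\varepsilon^{1/2}h\}.$$

**Lemma 3** *Let $j\notin S$, let $\varepsilon$ be small, and let $\delta$ be small in terms of $\varepsilon$. Then:*

*(i) $\hat T$ maps $v+y$ into $\mathcal K_{3h_0/4}$ whenever $y\perp v$ and $\|y\|\le h_0/2$;*

*(ii) $\hat T$ maps $\mathcal K_h$ into $\mathcal K_{(1-c\varepsilon^N)h}$ for $2\delta\le h\le h_0$;*

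*(iii) $E(\hat T(w))\ge(1+c\mu)E(w)$ on $\mathcal K_{2\delta}$.*

**Proof of Lemma 3 :** Part (i) follows from $\hat T(w)=w-w''+O(\varepsilon\|w\|)$.

For (ii), take $v+y\in\mathcal K_h$ and suppose first that $j\le N$. By Lemma 1, $a_j(\xi)\ge c\varepsilon^j$ and

$$u_i^Tr=a_j(\xi)u_i^Ty+O(\varepsilon^{j+1/2}h),\qquad v^Tr\le C\varepsilon^{j+1/2}.$$

Also $b_i\delta|1-v^Tr|\le b_ih$. Equation (11) then gives

$$|u_i^T\tilde y|\le(1-c\varepsilon^j)h,\qquad \|\tilde y''\|\le C\varepsilon h,\qquad \alpha\ge1-C\varepsilon^{j+1/2}-C\delta .$$

If $j>N$, then $r=0$. In that case $|u_i^T\tilde y|\le(1-b_i/2)h$, $\tilde y''=0$ and $\alpha\ge1-C\delta$. Division by $\alpha$ proves (ii) in both cases.

For $v+y\in\mathcal K_{2\delta}$, the negative terms in (10) are $O(\varepsilon\delta^2)$. The positive term is at least $\frac12\varepsilon^{1/2}\delta^2$, which proves (iii). □

### 3.5 The least squares problem

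**Proof of Theorem 2 :** The map $x\mapsto w=A^{-1/2}Hx$ has condition number at most 3. We may therefore choose $h_0$, depending only on $N$ and $\eta$, so that the directions in Lemma 3(i) account for a proportion at least $1-\eta$ of each ball centred at $x=0$. We then choose $\varepsilon$, next $\delta$, and finally a large number $\Lambda$. Writing $E=x^THx$, we define

$$f(x)=\begin{pmatrix}A^{1/2}x\\ \Lambda+\psi(x)/\Lambda\end{pmatrix},\qquad \psi(x)=\tfrac12x^T(H-A)x-\tfrac14E^2 .$$

At $x^*=0$ the gradient vanishes, $J^TJ=A$ and $\nabla^2\phi=H$. Thus $\varrho\le1+\mu$ and $\operatorname{cond}A=1+O(\varepsilon)$. Lemma 2 and (L) show that $S\subset\mathcal C$.

Now let $j\notin S$. On the ellipsoid $E\le\mu$ we have

$$\nabla\phi(x)=(1-E)Hx+O(\Lambda^{-2}\|x\|),\qquad J(x)^TJ(x)=A+O(\Lambda^{-2}).$$

In the limit $\Lambda\to\infty$, the outer step is $w\mapsto w-(1-E)Mp$. The new energy is at most

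$$E+(1-E)(\mu-2E)\|p\|^2 .$$

This is less than $E$ when $E>\mu/2$, and is always at most $(1+3\mu)E$. The ellipsoid is therefore mapped into its interior.

This step differs from $T_j(w)$ by $O(\mu\|w\|)$, which changes the cone parameter $h$ by $O(\delta^2)$. The margin in Lemma 3(ii) is at least $c\varepsilon^N\delta$. Hence part (ii) persists with a smaller $c$, and part (i) persists with target $\mathcal K_{h_0}$. By the continuity and homogeneity of $s_j$, all these properties also hold for sufficiently large finite $\Lambda$. One value of $\Lambda$ serves for all $j$, since the methods with $j\ge n$ coincide.

An orbit that starts in the ellipsoid, in one of the directions of Lemma 3(i), thus enters $\mathcal K_{2\delta}$ and remains there. Near the origin the outer step is $T_j(w)+o(\|w\|)$. By Lemma 3(iii), the energy then increases whenever the iterate is sufficiently small. The orbit cannot converge to $x^*$. □

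The smallest non-monotone instance of the construction has $N=2$ and $S=\{2\}$, with

$$u=\frac1{\sqrt2}\begin{pmatrix}1\\-1\end{pmatrix},\qquad D_0=\begin{pmatrix}2&1\\1&1\end{pmatrix}.$$

It is a problem in five variables on which two inner steps give local convergence, while one step, or three or more, do not.

## 4 Convergence Sets of the Truncated Perturbed Method I

With the exact Jacobian, Theorem 1 shows that truncation is harmless whenever $\varrho<1$. We now show that this fails for a perturbed Jacobian, even under the norm condition. The result also covers the residual stopping rule of [6].

**Theorem 3** *Let $\mathcal D$ be a nonempty finite subset of $\{2,3,\dots\}$ and let $0<\eta<1$. For every sufficiently small $\varepsilon>0$ there are a nonsingular linear map $f(x)=Jx$ and a constant $\tilde J$, with $\operatorname{cond}A\le1+\eta$ and $\|F\|<1$, such that:*

*(i) the TPGN method has $\mathcal C=\{j\ge1:j\notin\mathcal D\}$;*

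*(ii) for $j\in\mathcal D$, the iterates tend to infinity from a proportion at least $1-\eta$ of every ball centred at $0$;*

*(iii) the same conclusions hold if, in place of taking $j$ steps, CG is stopped as soon as its relative residual is at most $\beta_j=\varepsilon^{j-1/2}$;*

*(iv) with $j=\max\mathcal D$ steps, all relative residuals are at most $C(1-\|F\|)$, where $C$ depends only on $\mathcal D$, and $1-\|F\|\to0$ as $\varepsilon\to0$.*

**Proof of Theorem 3 :** We first construct a plane around which the CG residuals circulate in prescribed senses. Put $j_*=\max\mathcal D$ and $N=j_*+2$. Consider the Jacobi matrix of order $N+1$ with off-diagonal entries 1 and diagonal $(0,\dots,0,1)$. Let $\nu$ be its spectral measure at the first coordinate vector, with inner product $\langle\cdot,\cdot\rangle$.

The measure has $N+1$ atoms. Its orthonormal polynomials $\omega_0,\dots,\omega_N$ are monic, with $\omega_1(d)=d$. On the support they satisfy

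$$\omega_1\omega_l=\omega_{l-1}+\omega_{l+1}\quad(1\le l<N),\qquad \omega_1\omega_N=\omega_{N-1}+\omega_N. \tag{17}$$

Set $h_1=\omega_1$ and $h_2=\sum_{l=3}^Nc_l\omega_l$, where $c_l=1$ if $l-1\in\mathcal D$ and $c_l=-1$ otherwise.

Let $D$ be diagonal, with each atom $d$ repeated twice. For a small $\gamma>0$, form a matrix with two columns $a,b$ by stacking the positive square roots of

$$\nu(\{d\})\begin{pmatrix}1+\gamma h_1(d)&\gamma h_2(d)\\ \gamma h_2(d)&1-\gamma h_1(d)\end{pmatrix}.$$

The columns are orthonormal. Let $V$ be their span, and put $g_\theta=a\cos\theta+b\sin\theta$. The spectral measure of $g_\theta$ is $(1+\gamma h^\theta)\nu$, where $h^\theta=h_1\cos2\theta+h_2\sin2\theta$. Its monic orthogonal polynomial of degree $j\le N$ is

$$P_{j,\theta}=\omega_j-\gamma\sum_{l<j}\langle\omega_jh^\theta,\omega_l\rangle\omega_l+O(\gamma^2).$$

We define

$$G_j(\theta)=g_{\theta+\pi/2}^TP_{j,\theta}(D)g_\theta=\gamma\langle P_{j,\theta},\,h_2\cos2\theta-h_1\sin2\theta\rangle .$$

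Its mean over $\theta$ is

$$\Gamma_j=\frac{\gamma^2}{2}\sum_{l<j}\Big(\langle\omega_jh_2,\omega_l\rangle\langle\omega_l,h_1\rangle-\langle\omega_jh_1,\omega_l\rangle\langle\omega_l,h_2\rangle\Big)+O(\gamma^3).$$

By (17), the sum equals $c_{j+1}$ for $2\le j<N$, and equals $c_N=-1$ for $j=N$. We fix $\gamma$ so small that, for $2\le j\le N$, the mean $\Gamma_j$ is positive if $j\in\mathcal D$ and negative otherwise.

Next we define the problem. Let $\Omega g_\theta=g_{\theta+1}$ and let $\Omega$ vanish on $V^\perp$. For a small constant $c_0>0$, put

$$A=I-\varepsilon D,\qquad \tau=c_0\varepsilon^{j_*},\qquad F=(1-\tau)\Omega,$$

$$\tilde J=A^{1/2},\qquad J=A^{-1/2}(I-F)A.$$

Then $H=(I-F)A$ and $\|F\|=1-\tau$. The iteration for $g=Hx$ is exactly

$$g_+=Fg+(I-F)\pi(A)g. \tag{18}$$

Let $\bar g$ be the projection of $g$ on $V$. The last term in (18) is $O(\varepsilon\|g\|)$. If $\|\bar g\|\le\frac12\|g\|$, it follows that $\|g_+\|\le\frac34\|g\|$. If $\|\bar g\|$ is at least a fixed positive multiple of $\|g\|$, then all later iterates make an angle $O(\varepsilon)$ with $V$.

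Consider such an iterate, scaled so that $\bar g=g_\theta$, and let $j\le N$. Write $\pi(A)=\varepsilon^jP(D)$ as in Lemma 1. The equations $\varepsilon^jP(1/\varepsilon)=1$ and $g^TD^lP(D)g=0$, $0\le l<j$, are nonsingular at $\varepsilon=0$, $g=g_\theta$. Hence

$$\pi(A)g=\varepsilon^j\big(P_{j,\theta}(D)g_\theta+O(\varepsilon)\big). \tag{19}$$

The leading vector is nonzero and orthogonal to $g_\theta$. Substitution in (18) gives

$$\log\frac{\|\bar g_+\|}{\|\bar g\|}=\log(1-\tau)+\varepsilon^j\sin(1)\,G_j(\theta)+O(\varepsilon^{j+1}),\qquad \theta_+=\theta+1+O(\varepsilon). \tag{20}$$

Rotation through one radian is uniformly distributed on the circle. There is thus a $K$, independent of $\varepsilon$, such that the average of $G_j$ over any $K$ successive rotations lies within $|\Gamma_j|/2$ of $\Gamma_j$, for $2\le j\le N$.

We choose $c_0<\frac14\min_{j\in\mathcal D}\Gamma_j$ and then take $\varepsilon$ small. By (20), $K$ outer steps increase $\|\bar g\|$ by a uniform factor if $j\in\mathcal D$. They decrease it by a uniform factor if $2\le j\le N$ and $j\notin\mathcal D$. For $j>N$, CG is exact and $g_+=Fg$. The case $j=1$ is covered by Theorem 1(b). This proves (i). Part (ii) follows as well, because $H$ has bounded condition number and the directions close to $V^\perp$ have small measure.

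For (iii), the tolerance $\beta_1$ always gives one inner step. For $j\ge2$ the residual is at most $\varepsilon\|g\|$, so the two alternatives following (18) still hold. Near $V$, equation (19) shows that the tolerance $\beta_j$ gives exactly $\min(j,N+1)$ steps. The preceding analysis therefore applies.

Finally, (4) bounds the relative residual after $j_*$ steps by a multiple of $\varepsilon^{j_*}=\tau/c_0$, which proves (iv). □

In this example, condition (3) admits every tolerance below $(1-\|F\|)/2$. Taking $\mathcal D=\{2\}$, we see that a bound depending only on $\|F\|$ can improve on this by at most an absolute constant factor, even if it is required to hold only for CG.

## 5 Convergence Sets of the Truncated Perturbed Method II

The growth and decay in the preceding examples are slow. If the norm condition is dropped, the rates themselves can be prescribed. For a linear problem with $x^*=0$, let

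$$R_j=\sup_{x_0}\ \limsup_{k\to\infty}\|x_k\|^{1/k}$$

be the convergence factor with $j$ inner steps.

**Theorem 4** *Let $N\ge1$, let $\rho_1,\dots,\rho_{N+1}\ge0$, and put $\rho_j=\rho_{N+1}$ for $j>N+1$. For every $\eta>0$ there are a nonsingular linear map $f(x)=Jx$ and a constant $\tilde J$, with $\operatorname{cond}A\le1+\eta$, such that*

$$|R_j-\rho_j|\le\eta\qquad\text{for all } j\ge1 .$$

*The lower bound $\rho_j-\eta$ holds on an open set of starting points, and $j\in\mathcal C$ whenever $\rho_j+\eta<1$. In particular, every finite or cofinite set is a convergence set of the TPGN method.*

**Proof of Theorem 4 :** Let $Z$ be the shift on $\mathbb R^{N+1}$, with $Ze_l=e_{l+1}$ for $0\le l<N$ and $Ze_N=0$. Put $U_l=I-Z^l$ for $1\le l\le N+1$. We use the same symbols for direct sums of copies of these matrices. We first find a nonsingular $M_0$ such that $I-M_0U_l$ has spectral radius $\rho_l$ for each $l$.

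By taking direct sums, it suffices to fix $j$ and obtain spectral radius $\rho_j$ for $l=j$ and zero for $l\ne j$. For each $i\ne j$, the vectors $U_ie_0$ and $U_je_0$ are independent. We may therefore choose $d_i$ with

$$d_i^TU_ie_0=0,\qquad d_i^TU_je_0=1 .$$

Take one copy of $\mathbb R^{N+1}$ for each $i\ne j$, and arrange these $N$ copies in a cycle. Give $M_0$ the diagonal blocks $U_i^{-1}$, and add a block $-t\,e_0d_i^T$ mapping copy $i$ to its successor.

Each matrix $L_{il}=I-U_i^{-1}U_l$ is nilpotent. The determinant formula for a low rank update therefore gives

$$\det\big(I-\zeta(I-M_0U_l)\big)=1-t^N\prod_{i\ne j}\Big(\zeta\,d_i^TU_l(I-\zeta L_{il})^{-1}e_0\Big).$$

If $l\ne j$, the factor with $i=l$ vanishes. Then $I-M_0U_l$ is nilpotent, and in particular $M_0$ is nonsingular. If $l=j$, the coefficient of $\zeta^N$ is $-t^N$. The spectral radius is then continuous in $t$, zero at $t=0$, and unbounded. Some value of $t$ makes it equal to $\rho_j$.

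We now realize these linear maps by CG. On each copy of $\mathbb R^{N+1}$, put

$$A=I-\varepsilon(Z+Z^T),\qquad \Sigma=\operatorname{diag}(1,\varepsilon,\dots,\varepsilon^N),$$

and on the whole space set $\tilde J=A^{1/2}$ and $J=\Sigma M_0\Sigma^{-1}\tilde J$. CG is exact for $j\ge N+1$.

We have $\Sigma^{-1}A\Sigma=I-Z-\varepsilon^2Z^T$, and all the zeros $\theta_l$ in (4) are $1+O(\varepsilon)$. For $j\le N+1$ it follows that

$$\Sigma^{-1}\pi(A)\Sigma=Z^j+O(\varepsilon),$$

uniformly over all right-hand sides. By (5), the variable $y=\Sigma^{-1}Jx$ satisfies

$$y_+=(I-M_0U_j)y+O(\varepsilon\|y\|). \tag{21}$$

Choose a norm in which $I-M_0U_j$ has norm at most $\rho_j+\eta/2$. For small $\varepsilon$, each step of (21) multiplies this norm by at most $\rho_j+\eta$. This gives the upper bound and the assertion about $\mathcal C$.

For the lower bound we may assume $\rho_j>0$. Split $y=y_1+y_2$ between the invariant subspace for the eigenvalues of modulus $\rho_j$ and its invariant complement. In suitable norms, $I-M_0U_j$ multiplies $\|y_1\|$ by at least some $\sigma>\max(0,\rho_j-\eta/2)$, and multiplies $\|y_2\|$ by at most some $\sigma'<\sigma$. For small $\varepsilon$, the open cone $\|y_2\|<\|y_1\|$ is invariant under (21). On this cone, each step multiplies $\|y_1\|$ by at least $\rho_j-\eta$. □

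Thus a single problem can have convergence factor below $10^{-3}$ for every inner count except $j=50$, and diverge with factor above $10^3$ for that count.

## 6 Conclusions

We have determined the possible convergence sets of the Gauss-Newton method with truncated CG inner iterations, for exact and for perturbed Jacobians. Apart from the elementary restrictions of Section 2.3, convergence with one inner count implies nothing about convergence with another. The sufficient conditions of [6] therefore cannot be sharpened, for this inner solver, into a threshold that is both necessary and sufficient on every problem. Under the norm condition, the tolerance given there for the perturbed method is of optimal order.

The examples are worst-case constructions, and we make no claim that they are typical of data assimilation. Those of Theorems 2 and 3 lie close to the stability boundary, while in Theorem 4 the perturbed Jacobian may be far from the true one in norm. We do not know which sequences of convergence factors can occur with the exact Jacobian.
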